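# FAST RATES BY TRUNCATION AND COUNTING: A SHORT PROOF OF THE FRACTIONAL BERNSTEIN MINIMAX LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $M$ hypotheses whose centered relative losses obey $\mathbb E|Z_f|^q\le B\Delta_f^\gamma$, where $1<q\le2$ and $\Delta_f$ is the excess risk. Anonymous (2026) proved that the optimal excess risk at confidence $1-\delta$ has order

$$B^{1/(q-\gamma)}\left(\frac{\log(M/\delta)}{n}\right)^{\frac{q-1}{q-\gamma}},$$

and that a pairwise median-of-means selector attains it without knowing $q$, $B$ or $\gamma$. This note proves both halves of that result from first principles, with explicit constants. For the upper bound, a tolerance that is affine in the excess risk removes the fixed-point argument. For the lower bound, a single binomial probability replaces the packing, the divergence calculation, two testing inequalities and all case distinctions. The strongest probabilistic tool used is Chebyshev's inequality.

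## 1 INTRODUCTION

A Bernstein condition says that nearly optimal hypotheses can be compared with the optimum at low noise. In *Fast Learning Beyond Finite Variance*, called the source paper below, Anonymous (2026) measures this noise by a moment of order $q\in(1,2]$. The main result, Theorems 3.1 and 3.2 there, identifies the finite-class minimax exponent as

$$\beta=\frac{q-1}{q-\gamma}. \tag{1.1}$$

The upper bound is proved by amplifying the von Bahr–Esseen inequality with Hoeffding's inequality, maximizing a power function, and solving a nonlinear inequality for the excess risk. The lower bound builds a Varshamov–Gilbert code and runs three testing arguments: one for large $M$, one for small $M$, and one for small $\delta$. This note shows that the theorem needs none of these steps.

**Proof strategy.** For the upper bound, fix a radius $r$ and allow the comparison of $f$ with the optimum an error of $(\Delta_f+r)/2$. The selected hypothesis then satisfies a linear inequality, which reads $\Delta_{\widehat f}\le2r$. For the lower bound, give one hypothesis zero loss and the others independent rare losses. A learner who sees two hypotheses with no loss in the sample can return only one of them. The probability of this tie supplies the whole factor $\log(M/\delta)$.

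**Contributions.** The rate and the selector are those of the source paper. The contribution is the proof.

1. The upper bound is proved for the same selector and every odd number of blocks, by one truncation and union bounds.
2. The lower bound is proved for all $M\ge2$ and $\delta\le1/16$ in one calculation. The hard family appears in Shibukawa & Ito (2026), who analyze it with Fano's inequality. Counting ties is more elementary and also gives the dependence on $\delta$.

Both proofs work for $0\le\gamma<q$, which contains the original range $0\le\gamma\le1$.

## 2 RELATIVE RISK AND THE MOMENT CONDITION

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a space $\mathcal Z$. Let $\mathcal F$ be a class of $M\ge2$ hypotheses with measurable real-valued losses $\ell_f$. Only the differences $\ell_f-\ell_g$ are assumed integrable, so the individual risks may be infinite.

Pick any $f_0\in\mathcal F$, let $f^\star$ minimize $f\mapsto P(\ell_f-\ell_{f_0})$, and put

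$$\Delta_f=P(\ell_f-\ell_{f^\star})\ge0,\qquad Z_f=\ell_f-\ell_{f^\star}-\Delta_f .$$

We write $\Delta_P(f)$ when the law varies. Throughout, $1<q\le2$, $0\le\gamma<q$, $B>0$, and logarithms are natural.

**Definition 2.1** (Fractional Bernstein condition; Anonymous, 2026). The condition $\mathrm{FB}(q,B,\gamma)$ requires

$$\mathbb E|Z_f|^q\le B\Delta_f^\gamma\qquad\text{for all }f\in\mathcal F, \tag{2.1}$$

with $0^0=1$. The set of laws satisfying it is denoted $\mathcal P_q(B,\gamma;\mathcal F)$.

## 3 THE FINITE-CLASS MINIMAX LAW

Fix an odd $K\le n$ and split the sample into blocks $I_1,\dots,I_K$, each of size at least $\lfloor n/K\rfloor$. Define

$$\widehat D(f,g)=\operatorname*{Med}_{k\le K}\frac1{|I_k|}\sum_{i\in I_k}(\ell_f-\ell_g)(X_i),\qquad \widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{g\in\mathcal F}\widehat D(f,g). \tag{3.1}$$

This rule does not involve $q$, $B$, $\gamma$ or $f^\star$. Negating an odd number of values negates their median, so $\widehat D(f,g)=-\widehat D(g,f)$.

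**Theorem 3.1** (Upper bound). *Assume $\mathrm{FB}(q,B,\gamma)$ and let $0<\delta<1/2$. For each odd $K\le n$, with probability at least $1-\delta$,*

$$\Delta_{\widehat f}\le2\left[128\,B\left(\frac M\delta\right)^{2/K}\left(\frac Kn\right)^{q-1}\right]^{1/(q-\gamma)}. \tag{3.2}$$

*In particular, if $n\ge2\log(2M/\delta)$ and $K$ is the least odd integer with $K\ge\log(2M/\delta)$, then with the same probability*

$$\Delta_{\widehat f}\le2\,(2000B)^{1/(q-\gamma)}\left(\frac{\log(2M/\delta)}n\right)^{\beta}. \tag{3.3}$$

The factor $(M/\delta)^{2/K}$ is bounded whenever $K\asymp\log(2M/\delta)$. Thus (3.2) gives the stated rate for every block count allowed in the source paper.

**Proof idea.** A block average misses its mean by more than $(\Delta_f+r)/2$ with probability at most a constant times $B(K/n)^{q-1}\Delta_f^\gamma/(\Delta_f+r)^q$. The last ratio is at most $r^{\gamma-q}$ whatever $\Delta_f$ is, so one radius serves all hypotheses. The proof is in Appendix B and uses the one lemma of Appendix A.

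For the converse, let $\mathcal Z=[0,\infty)^M$ and let $\mathcal F_M=\{1,\dots,M\}$ carry the coordinate losses $\ell_j(x)=x_j$. As the original theorem requires, the space and the class are fixed before $n$, $\delta$ and the distribution are chosen.

**Theorem 3.2** (Lower bound). *Let $M\ge2$, $0<\delta\le1/16$ and $n\ge\log(M/\delta)$. For every measurable rule $\widetilde f:\mathcal Z^n\to\mathcal F_M$ there is a law $P\in\mathcal P_q(B,\gamma;\mathcal F_M)$ with*

$$P^n\left[\Delta_P(\widetilde f)\ge\left(\frac B{10}\right)^{1/(q-\gamma)}\left(\frac{\log(M/\delta)}n\right)^{\beta}\right]\ge\delta. \tag{3.4}$$

**Proof idea.** A suboptimal hypothesis whose loss is nonzero with probability $p$ looks perfect on the sample with probability $(1-p)^n$. Setting this to $8\delta/M$ makes a tie with the optimum have probability of order $\delta$, and gives $p\asymp\log(M/\delta)/n$. Condition (2.1) permits an excess risk $r$ with $r^{q-\gamma}\asymp Bp^{q-1}$. The proof is in Appendix C.

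## 4 RELATED WORK AND POSITIONING

**The original proof.** The source paper contains the only earlier proof of the full statement that I know of. The two arguments compare as follows.

| Step | Source paper | This note |
|---|---|---|
| One block | von Bahr–Esseen inequality, cited | Truncation, proved here |
| Median | Hoeffding's inequality | Union bound |
| Excess risk | Power-supremum and fixed-point lemmas | One linear inequality |
| Hard class | Varshamov–Gilbert code with noisy labels | Coordinate maps |
| Testing | Kullback–Leibler calculation, Fano, Bretagnolle–Huber | One binomial probability |
| Lower-bound regimes | Three, then recombined | One |

**Median-of-means selection.** The upper bound is a shorter arrangement of known ideas. Rule (3.1) is the minmax median-of-means estimator of Lecué & Lerasle (2020), a relative of the tournaments of Lugosi & Mendelson (2020). Controlling only the comparisons with $f^\star$ is standard in that literature and is also done in the source paper. Normalizing deviations by the excess risk plus a radius is a familiar localization device; see Massart & Nédélec (2006). Truncation is the classical route to bounds like Lemma A.1, and Bubeck et al. (2013) use it for median-of-means below two moments.

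**Rare-event lower bounds.** The closest work is Shibukawa & Ito (2026). They use one zero-loss expert, independent rare losses for the others, and a symmetric reference law, as in Appendix C. Through Fano's inequality they bound expected regret for at least four experts under a uniform moment bound. Samples in which a rare value never appears also drive the mean-estimation lower bound of Devroye et al. (2016). Hypotheses with independent errors are a known way to show that a union bound is tight (Langford, 2005).

**Multiple testing.** High-probability lower bounds are commonly assembled from a confidence term and a separate complexity term; Ma et al. (2024) develop this approach, and the source paper's proof has the same form. Appendix C instead bounds the average testing error directly under a reference law. Baraud (2018) takes that viewpoint for general families. Here each likelihood ratio is a multiple of an indicator, which reduces the calculation to counting.

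## 5 DISCUSSION AND LIMITATIONS

The two proofs match step for step. The upper bound gives each hypothesis a failure probability $\delta/M$ and adds these up. The lower bound exhibits independent failures, each of probability of order $\delta/M$, so that adding them loses only a constant factor.

The constants are not optimized. The hard observations have $M$ coordinates and are therefore less compact than the coded observations of the source paper; the theorem places no restriction on this. The source paper's verification of (2.1) for vector quantization is a separate matter and is not reproved. Its statistical applications can use Theorem 3.1 above unchanged.

## AI USE STATEMENT

This note was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the entire argument. They use no result from the references.

## A A TECHNICAL PRELIMINARY

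**Lemma A.1** (One block). *Let $Y_1,\dots,Y_m$ be i.i.d. copies of a centered variable $Y\in L^q$. For every $t>0$,*

$$\mathbb P\left[\Big|\frac1m\sum_{i=1}^mY_i\Big|>t\right]\le\frac{4\,\mathbb E|Y|^q}{m^{q-1}t^q}.$$

*Proof.* By scaling, assume $mt=1$. Write $Y=U+V$ with $U=Y\mathbf 1_{\{|Y|\le1\}}$, and split each $Y_i$ likewise. Since $1<q\le2$, we have $U^2+|V|\le|Y|^q$. Since $\mathbb EY=0$,

$$\sum_iY_i=\sum_i(U_i-\mathbb EU)+\sum_i(V_i-\mathbb EV).$$

If the left side exceeds $1$ in absolute value, one of the sums on the right exceeds $1/2$ in absolute value. Chebyshev's inequality for the first sum and Markov's for the second bound the probability by

$$4m\,\mathbb EU^2+2m\,\mathbb E|V-\mathbb EV|\le4m\,\mathbb E\big(U^2+|V|\big)\le4m\,\mathbb E|Y|^q.\qquad\square$$

## B PROOF OF THE UPPER BOUND

*Proof of Theorem 3.1.* Define $r>0$ by $r^{q-\gamma}=128B(M/\delta)^{2/K}(K/n)^{q-1}$.

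Fix $f$. Call a block *bad* if its average of $\ell_f-\ell_{f^\star}$ is below $(\Delta_f-r)/2$, that is, if its average of $Z_f$ is below $-(\Delta_f+r)/2$. Each block has at least $n/(2K)$ points. By Lemma A.1 and (2.1), it is bad with probability at most

$$4\left(\frac{2K}n\right)^{q-1}\frac{2^qB\Delta_f^\gamma}{(\Delta_f+r)^q}\le32B\left(\frac Kn\right)^{q-1}r^{\gamma-q}=\frac14\left(\frac\delta M\right)^{2/K}=:\pi .$$

Here we used $q\le 2$ and $\Delta_f^\gamma/(\Delta_f+r)^q\le(\Delta_f+r)^{\gamma-q}\le r^{\gamma-q}$.

If the median is below $(\Delta_f-r)/2$, then some set of $(K+1)/2$ blocks is entirely bad. There are at most $2^K$ such sets and the blocks are independent, so this has probability at most $2^K\pi^{K/2}=\delta/M$. Summing over $f$, with probability at least $1-\delta$,

$$\widehat D(f,f^\star)\ge\frac{\Delta_f-r}2\qquad\text{for all }f\in\mathcal F. \tag{B.1}$$

On this event, antisymmetry gives $\widehat D(f^\star,g)\le(r-\Delta_g)/2\le r/2$ for all $g$. By (B.1) and the definition of $\widehat f$,

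$$\frac{\Delta_{\widehat f}-r}2\le\widehat D(\widehat f,f^\star)\le\max_g\widehat D(\widehat f,g)\le\max_g\widehat D(f^\star,g)\le\frac r2 .$$

Hence $\Delta_{\widehat f}\le2r$, which is (3.2).

For (3.3), put $L=\log(2M/\delta)>\log 8>2$. Then $L\le K\le L+2\le2L\le n$ and $(M/\delta)^{2/K}\le e^2$. Substitute these into (3.2) and use $128e^2\cdot2^{q-1}<2000$. $\square$

## C PROOF OF THE LOWER BOUND

*Proof of Theorem 3.2.* Define $\theta,p\in(0,1)$ and $r>0$ by

$$\theta=\frac{8\delta}M,\qquad(1-p)^n=\theta,\qquad r^{q-\gamma}=\frac B2\,p^{q-1}.$$

**The family.** Let $Q$ be the law of $(r/p)(\xi_1,\dots,\xi_M)$, where the $\xi_i$ are independent Bernoulli($p$) variables. Let $P_j$ be the law of the same vector with coordinate $j$ set to zero. Under $P_j$, hypothesis $j$ is optimal and $Z_j=0$. Every $i\ne j$ has excess risk $r$ and

$$\mathbb E|Z_i|^q=(r/p)^q\,\mathbb E|\xi_i-p|^q\le(r/p)^q\,\mathbb E|\xi_i-p|\le2r^qp^{1-q}=Br^\gamma .$$

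Thus $P_j\in\mathcal P_q(B,\gamma;\mathcal F_M)$.

**Counting ties.** Let $E_j$ be the event that coordinate $j$ vanishes in all $n$ observations. Under $Q^n$ these events are independent, each has probability $\theta$, and $P_j^n=Q^n(\,\cdot\mid E_j)$. When exactly two of them occur, at least one of the two indices differs from $\widetilde f$. Therefore

$$\theta\sum_{j=1}^MP_j^n(\widetilde f\ne j)=\sum_{j=1}^MQ^n\big(E_j\cap\{\widetilde f\ne j\}\big)\ge\binom M2\theta^2(1-\theta)^{M-2}. \tag{C.1}$$

Divide by $M\theta$, and use $M-1\ge M/2$ and $(1-\theta)^{M-2}\ge1-M\theta$. For some $j$ this gives

$$P_j^n\big[\Delta_{P_j}(\widetilde f)=r\big]=P_j^n(\widetilde f\ne j)\ge\frac{M\theta}4(1-M\theta)=2\delta(1-8\delta)\ge\delta .$$

**The size of the gap.** Put $L=\log(M/\delta)$. Since $L\ge\log32$, the number $u=(L-\log8)/n$ satisfies $2L/(5n)\le u\le1$. Hence $p=1-e^{-u}\ge u/2\ge L/(5n)$. As $5^{q-1}\le5$,

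$$r^{q-\gamma}\ge\frac B{10}\left(\frac Ln\right)^{q-1},$$

which proves (3.4). $\square$
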